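# A Short Proof of the Convergence Theorem for Expected Signature Estimation from a Single Dependent Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Schenck's thesis bounds the mean-squared error of the block-averaged signature of a stationary, exponentially mixing $p$-rough path by $O(N^{-2/p})$, where the blocks have length $\delta/N$. We prove it in a few lines. The estimator and its target both lie within $O(N^{-1/p})$ of the unit tensor in $L^2$, so the triangle inequality suffices. The proof needs no mixing, stationarity, continuity of the signature map or Wong–Zakai estimate. One more step, using stationarity, improves the rate to $O(N^{-4/p})$.

These arguments allow any fixed number of observations per block, a number the original statement leaves unspecified. We also determine how fast it may grow: the rate $O(N^{-2/p})$ holds with $O(N^{1/(p-2)})$ observations per block, and can fail as soon as this order is exceeded.

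## 1 Introduction

### 1.1 Mathematical Context and Motivation

Expected signatures play the role of moments for random paths. When only one trajectory is available, they are estimated by cutting it into blocks, joining the observations in each block by straight lines, and averaging the signatures of the resulting polygons. Schenck [9, Thm. 3.8] considers about $N^{1+2/p}$ blocks of length $\delta/N$ and obtains a mean-squared error of order $N^{-2/p}$ under moment, mixing and stationarity assumptions.

### 1.2 Mathematical Foundations

Let $V$ be a Euclidean space of dimension $d$, and let $T^{(M)}(V)=\bigoplus_{j=0}^M V^{\otimes j}$ be the truncated tensor algebra. We write $\mathbf 1$ for its unit, $\pi_j$ for the projection onto level $j$, and $|\cdot|$ for the Hilbert–Schmidt norm. For a random tensor $U$, put $\|U\|_r=(\mathbb E|U|^r)^{1/r}$.

The signature $S(x)$ of a continuous path $x$ of finite length $L$ has components $\pi_0S(x)=1$ and
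$$\pi_jS(x)=\int_{t_1<\dots<t_j}dx_{t_1}\otimes\dots\otimes dx_{t_j}.$$
Taking norms inside the integral gives
$$|\pi_jS(x)|\le L^j/j!. \tag{1}$$
A segment with increment $v$ has signature $\exp(v)$, and concatenating paths multiplies their signatures (Chen's identity).

### 1.3 Research Gap and Objectives

The proof in [9] splits the error into a bias and a fluctuation. The bias is treated by Lipschitz continuity of the signature map and a local Wong–Zakai estimate. For the fluctuation, stationarity and mixing are transferred to the block signatures, a Hilbert-space Davydov inequality is applied, and the covariances are summed. Our objective is a proof that needs none of these steps.

### 1.4 Research Contributions

First, we give such a proof (Theorem 3.2). It compares the estimator and the target separately with $\mathbf 1$, and uses only the moment assumption.

Second, we deduce the faster rate $O(N^{-4/p})$ from the same estimate (Corollary 3.4).

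Third, we settle the case in which the number of observations per block grows with $N$ (Theorem 4.3). The second and third results are supplements and are not used in the proof of Theorem 3.2.

### 1.5 Organisation

Section 2 reviews earlier work. Section 3 gives the setting and the proof, Section 4 treats refining grids, and Section 5 concludes. The appendix proves the one classical rough-path estimate that we use.

## 2 Literature Review and Theoretical Foundations

### 2.1 Rough Paths and Signatures

The signature of a rough path is defined by the extension theorem of Lyons [7], whose proof adapts the point-removal argument of Young [11]. We follow the conventions of Friz and Victoir [3]. Chevyrev and Lyons [1] give conditions under which the expected signature determines the law of the signature.

### 2.2 Inference Under Dependence

Lucchese, Pakkanen and Veraart [6] prove consistency and a central limit theorem for block averages. The closest work to ours is the thesis [9] and its sequel [10]. The sequel fixes the block length and assumes a rate for the interpolation error. Its general bound again rests on a bias–fluctuation split and a sum of covariances. Huber [5] obtains minimax rates for Gaussian classes, also at a fixed block length.

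### 2.3 Positioning

We know of no earlier proof of [9, Thm. 3.8] by comparison with the unit tensor, but the individual ingredients are familiar. The natural size of each signature level appears in [10, Assumption 3.3]. The telescoping of level one, which we use in Corollary 3.4, appears in the proof of [10, Thm. 3.4].

Lemma 4.1 is the usual passage from local to global error in numerical analysis. The example in Proposition 4.2 combines the classical creation of area by small fast loops (see [2]), the cancellation of retraced paths in the signature [4], and Matérn's thinning of a Poisson process [8]. Shot noise serves as a mixing example in [10, Example 3.5], and perturbations adapted to the sampling grid give lower bounds in [5, §8].

## 3 Mathematical Framework and Convergence Theory

Fix $p>2$, $\beta=1/p$, an integer $M\ge\lceil p\rceil$ and $\delta>0$. Constants $C$ may change from line to line, but never depend on $N$ or on the block.

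### 3.1 Analytical Framework

Let $\mathbf X$ be a continuous geometric $p$-rough path over $X:[0,\infty)\to V$. The Carnot–Carathéodory norm $\|\mathbf X_{u,v}\|_{\mathrm{cc}}$ is the infimum of the lengths of paths whose signature up to level $\lfloor p\rfloor$ equals $\mathbf X_{u,v}$. The $p$-variation norm is
$$\|\mathbf X\|_{p\text{-var};[s,t]}=\sup_D\Big(\sum_{[u,v]\in D}\|\mathbf X_{u,v}\|_{\mathrm{cc}}^p\Big)^{1/p},$$
where $D$ ranges over partitions of $[s,t]$. It dominates $|X_v-X_u|$ for all $u,v\in[s,t]$.

**Proposition 3.1 (Signature of a rough path; [7, Thm. 2.2.1], [3, Thm. 9.5]).** *There is a unique continuous map $(s,t)\mapsto S_{s,t}\in T^{(M)}(V)$ that agrees with $\mathbf X_{s,t}$ up to level $\lfloor p\rfloor$, satisfies $S_{s,u}\otimes S_{u,t}=S_{s,t}$, and has $\sup_D\sum_{[u,v]\in D}|\pi_jS_{u,v}|^{p/j}<\infty$ on compact intervals for $1\le j\le M$. For a constant $c=c(p,M)$,*
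$$|\pi_jS_{s,t}|\le c\,\|\mathbf X\|_{p\text{-var};[s,t]}^{\,j},\qquad 1\le j\le M. \tag{2}$$

Existence and uniqueness serve only to define the quantity being estimated. The bound (2) is the rough-path counterpart of (1), and is proved in the appendix.

### 3.2 Statistical Framework

Now let $\mathbf X$ be random. The hypotheses of [9] are the following.

**Assumption (M).** For each $r\ge1$ there is $C_r<\infty$ such that $\mathbb E\|\mathbf X\|_{p\text{-var};[s,t]}^r\le C_r(t-s)^{r\beta}$ whenever $s<t$.

**Assumption (A).** The strong mixing coefficient between $\sigma(X_u:u\le s)$ and $\sigma(X_u:u\ge s+t)$ decays exponentially in $t$, uniformly in $s$.

**Assumption (S).** The process $X$ is strictly stationary, and the law of $(\mathbf X_{\tau+s,\tau+t})_{s\le t}$ does not depend on $\tau\ge0$.

### 3.3 Block-Sampling Framework

Set $\Delta_N=\delta/N$ and $K_N=\lceil A_KN^{1+2\beta}\rceil$, where $A_K>0$. For $1\le k\le K_N$, the block $I_k=[(k-1)\Delta_N,k\Delta_N]$ is observed on a grid containing its endpoints. Let $Y_k$ be the truncated signature of the polygon through these observations, and let $Z_k=S_{(k-1)\Delta_N,k\Delta_N}$ be the true signature. The estimator and its target are
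$$\widehat\mu_N=\frac1{K_N}\sum_{k=1}^{K_N}Y_k,\qquad \mu_N=\mathbb EZ_1 .$$
In [9] they are written $\widehat{\mathbb E}[S^{(M)}]_N$ and $\mathbb E[S^{(M)}]$. Our notation records that the target depends on $N$.

In this section each grid has at most $m$ steps, where $m$ is arbitrary but fixed. The grids may be irregular and may vary with $k$ and $N$. The statement in [9] does not specify a grid, and its experiments use $m=1$, $10$ and $100$. Section 4 lets $m$ depend on $N$.

### 3.4 Convergence Theorem

**Theorem 3.2 (Convergence of the empirical expected signature).** *Under Assumption (M) alone, there is a constant $C$ such that*
$$\mathbb E|\widehat\mu_N-\mu_N|^2\le CN^{-2/p}\qquad\text{for all }N\ge1 .$$
*In particular, $\widehat\mu_N-\mu_N\to0$ in $L^2$ and in probability.*

**Proof.** Let $R_k=\|\mathbf X\|_{p\text{-var};I_k}$. Each side of the $k$th polygon is an increment of $X$ within $I_k$, so the polygon has length at most $mR_k$. By (1), (2) and Assumption (M) with $r=2j$,
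$$\|\pi_jY_k\|_2+\|\pi_jZ_k\|_2\le\Big(\frac{m^j}{j!}+c\Big)\big(\mathbb ER_k^{2j}\big)^{1/2}\le CN^{-j/p},\qquad1\le j\le M. \tag{3}$$
Summing over $j$ shows that $\|Y_k-\mathbf 1\|_2$ and $\|Z_k-\mathbf 1\|_2$ are at most $CN^{-1/p}$. Hence
$$\|\widehat\mu_N-\mu_N\|_2\le\frac1{K_N}\sum_{k=1}^{K_N}\|Y_k-\mathbf 1\|_2+\mathbb E|Z_1-\mathbf 1|\le CN^{-1/p}. \tag{4}$$
Squaring gives the bound, and Chebyshev's inequality gives convergence in probability. $\square$

**Remark 3.3 (Arbitrary grids).** The grid entered only through the bound on $\|Y_k-\mathbf 1\|_2$. Since $\|Z_k-\mathbf 1\|_2\le CN^{-1/p}$ regardless of the grid, (4) holds on any grids for which
$$\max_k\|Y_k-Z_k\|_2=O(N^{-1/p}).$$
The proof in [9] passes through the stronger bound $O(N^{-2/p})$ for this quantity. Our argument therefore applies whenever that one does.

### 3.5 Refined Rate

**Corollary 3.4 (Squared rate).** *Under Assumptions (M) and (S), $\ \mathbb E|\widehat\mu_N-\mu_N|^2\le CN^{-4/p}$.*

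**Proof.** The error vanishes at level zero. By (3), its components at levels $j\ge2$ have $L^2$ norm at most $CN^{-2/p}$. At level one the average telescopes:
$$U:=\pi_1\widehat\mu_N=(X_{K_N\Delta_N}-X_0)/K_N .$$
By (S), $\mathbb EU=\pi_1\mu_N$. By (M) and $K_N\ge A_KN$,
$$\|U-\mathbb EU\|_2\le\|U\|_2\le CK_N^{\beta-1}\Delta_N^{\beta}\le CN^{-1}\le CN^{-2/p}.\qquad\square$$

## 4 Application to Refining Grids

This section allows deterministic grids with at most $m_N$ steps per block. The relevant quantity is
$$\varepsilon_N=m_N^{1-2\beta}N^{-2\beta}.$$
We show that it bounds the interpolation error and that nothing smaller does.

### 4.1 Supporting Results

**Lemma 4.1 (Interpolation error).** *If (M) holds and $(\varepsilon_N)$ is bounded, then $\|Y_k-Z_k\|_2\le C\varepsilon_N$.*

**Proof.** Let $t_0<\dots<t_n$ be the grid of $I_k$. Put
$$E_i=\exp(X_{t_i}-X_{t_{i-1}}),\qquad P_i=E_1\otimes\dots\otimes E_i,\qquad D_i=E_i-S_{t_{i-1},t_i},$$
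with $P_0=\mathbf 1$. For $0\le q\le n$, Chen's identity gives the telescoping sum
$$P_q-S_{t_0,t_q}=\sum_{i=1}^qP_{i-1}\otimes D_i\otimes S_{t_i,t_q}. \tag{5}$$
By (2) and (M), the tensors $S_{t_i,t_q}$ are uniformly bounded in each $L^r$. Each $D_i$ vanishes at levels zero and one. So (1), (2), (M) and the concavity of $h\mapsto h^{2\beta}$ give, for each $r$,
$$\sum_{i=1}^n\|D_i\|_r\le C\sum_{i=1}^n(t_i-t_{i-1})^{2\beta}\le Cn^{1-2\beta}\Delta_N^{2\beta}\le C\varepsilon_N .$$

We show by induction on $j$ that $\max_q\|\pi_j(P_q-S_{t_0,t_q})\|_r\le C_{j,r}\,\varepsilon_N$ for every $r\ge1$. For $j\le1$ the left side is zero. For $j\ge2$, level $j$ of the sum in (5) involves only levels at most $j-2$ of $P_{i-1}$. These are uniformly bounded in each $L^r$, by the induction hypothesis and the boundedness of $(\varepsilon_N)$. Hölder's inequality with three exponents $3r$ completes the step. Finally take $q=n$ and $r=2$, and sum over $j$. $\square$

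**Proposition 4.2 (Matching lower bound).** *Let $d\ge2$, and let each block be divided into $m_N$ equal steps. Suppose that $\rho_N>0$ and $\limsup_N\varepsilon_N/\rho_N=\infty$. Then some process satisfying (M), (A) and (S) has*
$$\limsup_{N\to\infty}\ \|\widehat\mu_N-\mu_N\|_2/\rho_N=\infty .$$

**Proof.** It suffices to work in $\mathbb R^2$. The process will run out and back along the four half-axes in turn. It sweeps no area around the origin, whereas its sampled polygon does.

*Construction.* Choose $N_1<N_2<\cdots$ such that $\varepsilon_{N_\ell}\ge4^\ell\rho_{N_\ell}$ and the meshes $h_\ell=\delta/(N_\ell m_{N_\ell})$ satisfy
$$h_1\le\tfrac14,\qquad h_{\ell+1}^{2\beta}\le4^{-\ell}h_\ell^{2\beta}.$$
Let $J$ be the anticlockwise quarter turn, and put $\gamma(u)=\operatorname{dist}(u,\mathbb Z)\,J^{\lfloor u\rfloor}e_1$. Define the pulse $f_h(t)=h^\beta\gamma(t/h)$ for $0\le t\le h\lfloor1/h\rfloor$, and $f_h(t)=0$ otherwise. It is supported in $[0,1]$, and
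$$|f_h(t)-f_h(s)|\le\min\big(h^{\beta-1}|t-s|,\,h^\beta\big)\le|t-s|^\beta .$$

Take a unit-rate Poisson process on $\mathbb R$ whose points $\tau$ carry independent marks $H_\tau$, with $\mathbb P(H_\tau=h_\ell)=2^{-\ell}$. Call a point *isolated* if no other point lies within distance $2$ of it, and set
$$X_t=\sum_{\tau\text{ isolated}}f_{H_\tau}(t-\tau).$$
The pulses are separated by gaps longer than $1$. The path is piecewise linear, and we lift it by ordinary iterated integrals.

*Verification of the assumptions.* The construction is invariant in law under time shifts, so (S) holds. The value $X_t$ depends only on the marked points in $[t-3,t+2]$. The mixing coefficient therefore vanishes at lags above $5$, so (A) holds.

Each linear piece of $X$ lies in a coordinate axis. A piece from $a$ to $b$ thus has signature $\exp(b-a)=\exp(-a)\otimes\exp(b)$, and Chen's identity gives
$$S_{s,t}=\exp(-X_s)\otimes\exp(X_t).$$
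This is also the signature of the shortest path from $X_s$ to $X_t$ within the axes, which has length at most $\sqrt2\,|X_t-X_s|$. At most two pulses contribute to $X_t-X_s$, so $\|\mathbf X_{s,t}\|_{\mathrm{cc}}\le2\sqrt2\,(t-s)^\beta$. Summing $p$th powers gives the same bound for $\|\mathbf X\|_{p\text{-var};[s,t]}$, so (M) holds.

*The bias.* Write $x\wedge y=x^1y^2-x^2y^1$. For a tensor $g$, let $\mathcal A(g)=g^{12}-g^{21}$ be the difference of its two mixed level-two coordinates, so that $|\mathcal A(g)|\le\sqrt2\,|g|$. A polygon $x$ with vertices $x_0,\dots,x_n$ has
$$\mathcal A(S(x))=\int(x-x_0)\wedge dx=\sum_{i=1}^nx_{i-1}\wedge x_i-x_0\wedge x_n .$$
For $X$ itself the sum vanishes, because consecutive vertices lie on a common axis. The endpoint term is the same for $X$ and for its interpolant. Taking $N=N_\ell$ and $h=h_\ell$, stationarity therefore gives
$$\mathcal A(\mathbb E\widehat\mu_N-\mu_N)=m_N\,\mathbb E[X_0\wedge X_h]. \tag{6}$$

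The product $X_0\wedge X_h$ vanishes unless the times $0$ and $h$ lie in the same pulse. If that pulse has mark at least $h$, the exponent of $J$ increases by $0$ or $1$ between the two times, so $X_0\wedge X_h\ge0$. If its mark is smaller, then $|X_0\wedge X_h|\le h_{\ell+1}^{2\beta}$.

The set $B=\{\tau\in[-\frac12,0]:\operatorname{dist}(\tau/h,\mathbb Z)\ge\frac14\}$ has measure at least $\frac h2\lfloor\frac1{2h}\rfloor\ge\frac18$. So, with probability at least $e^{-5}2^{-\ell}/8$, the interval $[-3,2]$ contains exactly one Poisson point, which lies in $B$ and has mark $h$. On this event the point is isolated, $X_h=JX_0$ and $|X_0|\ge h^\beta/4$. Thus $X_0\wedge X_h\ge h^{2\beta}/16$ there. For all large $\ell$ it follows that
$$\mathbb E[X_0\wedge X_h]\ge\Big(\frac{e^{-5}}{128}\,2^{-\ell}-4^{-\ell}\Big)h^{2\beta}\ge3^{-\ell}h^{2\beta}.$$
Since $m_Nh^{2\beta}=\delta^{2\beta}\varepsilon_N$, Jensen's inequality and (6) yield
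$$\|\widehat\mu_N-\mu_N\|_2\ge|\mathbb E\widehat\mu_N-\mu_N|\ge2^{-1/2}\delta^{2\beta}(4/3)^\ell\rho_N .\qquad\square$$

### 4.2 Threshold Theorem

**Theorem 4.3 (Exact range of validity).**

*(a) If $m_N=O(N^{1/(p-2)})$, then $\mathbb E|\widehat\mu_N-\mu_N|^2=O(N^{-2/p})$ for every process satisfying (M).*

*(b) Otherwise, for $d\ge2$ and grids of $m_N$ equal steps, this bound fails for some process satisfying (M), (A) and (S).*

**Proof.** The condition on $m_N$ is equivalent to $\varepsilon_N=O(N^{-1/p})$. Part (a) follows from Lemma 4.1 and Remark 3.3. Part (b) is Proposition 4.2 with $\rho_N=N^{-1/p}$. $\square$

With $m_N$ constant, Proposition 4.2 also shows that for $d\ge2$ the rate in Corollary 3.4 cannot be improved under (M), (A) and (S).

**Remark 4.4 (The grid in the original argument).** No restriction on the grid is visible in [9], because Proposition 3.6 there bounds the $p$-variation distance between a path and its interpolant by $C\|\mathbf X\|_{p\text{-var}}^2$, with $C$ depending only on $p$. That bound does not hold as stated. If a smooth path that differs from its interpolant is multiplied by $\lambda\downarrow0$, the distance is at least of order $\lambda$, while the proposed bound is of order $\lambda^2$. By Theorem 4.3(b), every correct proof must restrict the grid or add a hypothesis.

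## 5 Conclusion

The convergence theorem of [9] follows from the size of a signature on a short interval and the triangle inequality. The same estimate gives the optimal rate $O(N^{-4/p})$ for a fixed number of observations per block. The original rate remains guaranteed for up to $O(N^{1/(p-2)})$ observations per block, and no further.

The proof also shows what the theorem measures. The target tends to $\mathbf 1$, and the rate $O(N^{-2/p})$ is attained with any number of blocks, and even by the constant estimator $\mathbf 1$. At a fixed block length the target does not move and a hypothesis on the dependence is needed. The results of [5, 6, 10] concern that different problem, and our argument does not replace them.

## Bibliography

[1] I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Annals of Probability*, 44(6):4049–4082, 2016.

[2] P. K. Friz and M. Hairer. *A Course on Rough Paths*. Springer, second edition, 2020.

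[3] P. K. Friz and N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[4] B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Annals of Mathematics*, 171(1):109–167, 2010.

[5] F. Huber. Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence. arXiv:2611.08588, 2026.

[6] L. Lucchese, M. S. Pakkanen and A. E. D. Veraart. Learning with expected signatures: theory and applications. arXiv:2505.20465, 2025.

[7] T. J. Lyons. Differential equations driven by rough signals. *Revista Matemática Iberoamericana*, 14(2):215–310, 1998.

[8] B. Matérn. *Spatial Variation*. Lecture Notes in Statistics 36. Springer, second edition, 1986.

[9] B. Schenck. *Convergence Theory for Expected Signature Estimation from Dependent Single Paths with Applications to Parameter Calibration*. Master thesis, ETH Zürich, 2025.

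[10] B. Schenck. Finite-sample bounds for expected signature estimation under weak and long-range dependence. arXiv:2605.20541, 2026.

[11] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282, 1936.

## Appendix: Proof of the Signature Bound

We prove (2) by the argument of Young [11] and Lyons [7]. The function $\omega(s,t)=\|\mathbf X\|_{p\text{-var};[s,t]}^p$ is superadditive. For $j\le\lfloor p\rfloor$, the bound follows from (1) and the definition of $\|\cdot\|_{\mathrm{cc}}$.

Let $j>p$ and assume (2) at all lower levels. For a partition $D$ of $[s,t]$, put $\Sigma(D)=\sum_{[u,v]\in D}\pi_jS_{u,v}$. If $D$ has $n\ge1$ interior points, superadditivity gives three consecutive points $u<v<w$ with $\omega(u,w)\le2\omega(s,t)/n$. By Chen's identity, deleting $v$ changes $\Sigma(D)$ by
$$\sum_{i=1}^{j-1}\pi_iS_{u,v}\otimes\pi_{j-i}S_{v,w},$$
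which has norm at most $C(\omega(s,t)/n)^{j/p}$. Deleting all interior points in this way gives
$$|\pi_jS_{s,t}-\Sigma(D)|\le C\,\omega(s,t)^{j/p}\sum_{n\ge1}n^{-j/p},$$
and the series converges because $j>p$. Finally, as the mesh of $D$ tends to zero, continuity and finite $p/j$-variation give
$$|\Sigma(D)|\le\max_{[u,v]\in D}|\pi_jS_{u,v}|^{1-p/j}\sum_{[u,v]\in D}|\pi_jS_{u,v}|^{p/j}\longrightarrow0 .$$
This proves (2) at level $j$. $\square$
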